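\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\br}[1]{\left[#1\right]}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\delk}{^{\backslash k}}
\newcommand{\repk}{^{(k)}}
\newcommand{\ve}{\varepsilon}

\title{Jackknife Efron-Stein Inequalities: Both Tails and Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
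\maketitle

\begin{abstract}
We prove that the jackknife variance, the sum of squared leave-one-out differences of a function of independent random variables, controls both tails of that function at the Gaussian rate.
This gives exponential and moment Efron-Stein inequalities with no condition on the signs or sizes of the differences, and with no convexity or interaction assumption.
In particular, the one-sided bounded differences condition, from which the entropy method obtains a subgaussian upper tail, also implies a subgaussian lower tail.
For classes of functions, we extend the symmetrization inequality from sums to arbitrary statistics and find its optimal constant for every law of the multipliers.
This constant is infinite for Rademacher and Gaussian multipliers. Its smallest value at unit variance is $2\pi$, attained by Student's law with three degrees of freedom.
Applications include lower tails for weakly self-bounding and separately convex functions, and bounds for Weighted Importance Sampling (WIS) that involve only the effective sample size.
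\end{abstract}

\section{Introduction}
Let $S=(X_1,\ldots,X_n)$ have independent coordinates, and let $f(S)$ be a real integrable random variable. Our subject is the deviation
\[
  \Delta=f(S)-\E[f(S)]~.
\]
The sensitivity of $f$ that can be observed on a sample is the effect of deleting an observation.
Write $S\delk$ for $S$ without $X_k$. Given any measurable functions $f_k$, define the \emph{leave-one-out differences} and the \emph{jackknife variance} by
\begin{equation}\label{eq:V}
  J_k=f(S)-f_k(S\delk)~,\qquad V=\sum_{k=1}^n J_k^2~.
\end{equation}
The inequality of \citet{es81} and \citet{steele86} states that $\E[\Delta^2]\le\E[V]$.
We ask whether $V$ also controls the tails of $\Delta$, and whether the $J_k$ control deviations uniformly over a class.

Known results obtain Gaussian tails from more information than $V$ provides.
Let $S'$ be an independent copy of $S$, and let $S\repk$ be $S$ with $X_k$ replaced by $X_k'$.
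The entropy method \citep{blm03,bblm05} gives, for $\lambda>0$ and $p\ge2$,
\begin{equation}\label{eq:blm}
  \ln\E[e^{\lambda\Delta}]\le\ln\E[e^{2\lambda^2V^+}]~,\qquad
  \|(\Delta)_+\|_p\le C\sqrt p\,\|\sqrt{V^+}\|_p~,
\end{equation}
where $V^+=\sum_k\E[(f(S)-f(S\repk))_+^2\mid S]$.
If every $J_k$ is nonnegative, then $V^+\le V$, so $V\le v$ implies a subgaussian \emph{upper} tail.
This does not cover the lower tail.
It also does not cover differences of both signs, which is the usual situation for an estimator.

For the lower tail the same method needs a bound on individual differences.
If $V\le v$ and $0\le J_k\le b$, then \citep{maurer06}
\begin{equation}\label{eq:maurer}
  \P(\Delta\le-t)\le\exp\pr{-\frac{t^2}{2v+2bt/3}}~.
\end{equation}
The corresponding moment bound of \citet{bblm05} has an additional term of order $pb$.
When only $V\le v$ is known, one must take $b=\sqrt v$, and the resulting tail is exponential rather than Gaussian.
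The convex distance inequality of \citet{talagrand95} does give both tails, but it requires a global comparison of the form $f(s)-f(s')\le\sum_kc_k(s)\ind{s_k\ne s_k'}$.

\citet{ks19} obtain two-sided inequalities without boundedness, and PAC-Bayesian versions of them, through the semi-empirical proxy
\[
  \sum_{k=1}^n\E\br{(f(S)-f(S\repk))^2\mid X_1,\ldots,X_k}~.
\]
This proxy includes the effect of inserting observations that were never drawn.
In their application to WIS, it therefore contains the normalized weights of an unobserved sample in addition to those of $S$.
Our starting point is the question whether these insertion terms are needed for concentration.

\subsection{Our Contribution}
\paragraph{Jackknife Efron-Stein Inequalities.}
Our main result (Theorem~\ref{thm:main}) is that, for every $f$ and every choice of $f_1,\ldots,f_n$,
\begin{equation}\label{eq:intro:main}
  \ln\E[e^{\lambda\Delta}]\le\frac12\ln\E[e^{36\lambda^2V}]\quad(\lambda\in\R)~,\qquad
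  \|\Delta\|_p\le C\sqrt p\,\|\sqrt V\|_p\quad(p\ge1)~.
\end{equation}
The order $\sqrt p$ is optimal, as sums of random signs show.
In particular, $V\le v$ implies
\begin{equation}\label{eq:intro:bounded}
  \P(|\Delta|\ge t)\le2e^{-t^2/(72v)}~,\qquad t\ge0~.
\end{equation}
Thus, at the price of a constant, both the sign condition and the term $bt$ can be removed from~\eqref{eq:maurer}.
We are not aware of an earlier proof of~\eqref{eq:intro:bounded}, even for nonnegative differences on the discrete cube.

It is also enough for $V$ to be small typically. If $M$ is a median of $f(S)$, then for all $t,v>0$,
\begin{equation}\label{eq:intro:typical}
  \P(|f(S)-M|\ge t)\le8e^{-t^2/(72v)}+8\E\br{(V/v)^4\,\ind{V>v}}~.
\end{equation}

Two natural strengthenings are false.
First, $V$ cannot be replaced by the averaged proxy $V^+$. If $n=1$ and $f(S)$ equals $-\ve^{-1/2}$ with probability $\ve$ and zero otherwise, then $V^+\le1$, but the lower tail is not uniformly subgaussian.
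The unaveraged proxy $\sum_k(f(S)-f(S\repk))_+^2$, on the other hand, is allowed in all our results.
Second, the law of $V$ cannot be replaced by its realized value. For the majority of an odd number of random signs, with $f_k$ the sign of the remaining sum, $|\Delta|=1$ while $\P(V=0)\to1$.
So our bounds do not subsume the self-normalized bounds of \citet{ks19}.

\paragraph{Symmetrization for Arbitrary Statistics.}
Let $(f_\theta)_{\theta\in\Theta}$ be a countable class with deviations $\Delta_\theta$ and integrable differences $J_{\theta,k}$.
Let $\xi_1,\ldots,\xi_n$ be independent copies of a centered variable $\xi$ with quantile function $Q$, independent of the data.
Theorem~\ref{thm:symm} gives
\begin{equation}\label{eq:intro:symm}
  \E\sup_\theta\Delta_\theta\le C_\xi\,\E\sup_\theta\sum_{k=1}^n\xi_kJ_{\theta,k}~,\qquad
  C_\xi=\int_0^1\frac{\dd s}{I(s)}~,\quad I(s)=\int_{1-s}^1Q(u)\dd u~.
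\end{equation}
The same comparison holds for every norm, and indeed every convex function.
For \emph{each} law of $\xi$, no constant smaller than $C_\xi$ works for all statistics and all $n$.
If either tail of $\xi$ is subexponential, then $I(s)=O(s\ln(1/s))$ or $I(1-s)=O(s\ln(1/s))$ as $s\to0$, and so $C_\xi=\infty$.
This rules out Rademacher and Gaussian multipliers, as well as centered Poisson and exponential bootstrap weights.
At unit variance the smallest possible constant is $2\pi$ (Proposition~\ref{prop:student}).

\subsection{Applications}\label{sec:applications}
\paragraph{Lower tails.}
Suppose that $f\ge0$ is weakly self-bounding, meaning that $V\le af(S)+b$ for some $a\ge0$ and $b>0$. Then
\begin{equation}\label{eq:selfbounding}
  \P(f(S)\le M-t)\le8\exp\pr{-\frac{t^2}{72(aM+b)}}~,\qquad t>0~.
\end{equation}
The lower-tail bounds of \citet{maurer06} and \citet{blm09} for this class additionally require $0\le J_k\le1$.

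Next, let $f:[0,1]^n\to\R$ be differentiable and convex in each coordinate separately, with $\|\nabla f\|_2\le1$.
Then \eqref{eq:intro:bounded} holds with $v=1$.
The upper tail is due to \citet{ledoux97}; see \citet{samson03} for earlier work on lower tails in this setting.

\paragraph{Off-policy Evaluation with WIS.}
Let $X_k=(W_k,R_k)\in(0,\infty)\times[0,1]$ and $n\ge2$. Define the normalized weights, the estimator, and the Effective Sample Size (ESS) by
\[
  \tilde W_k=\frac{W_k}{\sum_jW_j}~,\qquad \hat v=\sum_k\tilde W_kR_k~,\qquad \ESS=\Big(\sum_k\tilde W_k^2\Big)^{-1}~.
\]
With no moment assumption on the weights, for all $p,m\ge1$ and $t>0$ we obtain
\begin{equation}\label{eq:wis}
  \|\hat v-\E[\hat v]\|_p\le C\sqrt p\,\|\ESS^{-1/2}\|_p~,\qquad
  \P(|\hat v-M|\ge t)\le8e^{-mt^2/72}+8m^4\,\P(\ESS<m)~.
\end{equation}
So the fluctuations of WIS are governed by the law of the usual diagnostic alone.
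Its bias is a separate matter, which we do not address.

\paragraph{Off-policy Learning and PAC-Bayesian Bounds.}
Let the weights depend on a policy parameter $\theta$. With Student multipliers, Theorem~\ref{thm:symm} gives the truncation-free uniform bound
\begin{equation}\label{eq:wis:uniform}
  \E\sup_\theta|\hat v_\theta-\E[\hat v_\theta]|\le2\pi\,\E\sup_\theta\Big|\sum_k\xi_k\tilde W_{\theta,k}\big(R_k-\hat v_\theta\delk\big)\Big|~,
\end{equation}
where $\hat v_\theta\delk$ is the estimator computed on $S\delk$.
For a general class, fix a prior $p^0$ and $\lambda\in\R$. With probability at least $1-\delta$, every posterior $q$ for which the integrals are finite satisfies
\begin{equation}\label{eq:pacbayes}
  \lambda\int\Delta_\theta\,q(\mathrm{d}\theta)\le\KL(q\,\|\,p^0)+\ln\frac1\delta+\frac12\int\ln\E[e^{36\lambda^2V_\theta}]\,q(\mathrm{d}\theta)~.
\end{equation}

\subsection{Proof Ideas}
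Conditioning on the pairs $\{X_k,X_k'\}$ reduces the problem to the discrete cube.
There we move a tilted measure to the uniform measure and bound the change in the mean of $f$ along the way.
The usual path is the heat flow, as in \citet{ov00}.
The difficulty is that $V$ may record the increment of $f$ across an edge at either endpoint, and the moving measure may give one endpoint far less mass than the other.
This cannot happen if the logarithm of its density is Lipschitz.
Regularization to this class was used for log-Sobolev inequalities by \citet{sty23}.

We therefore move in two stages.
The first stage minimizes entropy plus Hamming transport cost.
It reaches a log-Lipschitz density by changing, on average, a number of coordinates at most proportional to the entropy.
Changing $d$ coordinates in a \emph{random order} costs only $\sqrt d$ times the jackknife standard deviation.
The second stage is the heat flow.

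For unbounded $V$, the first stage must also avoid accumulating mass on small sets.
We ensure this by choosing a coupling of product form, as in the zero-temperature Schr\"odinger bridges of \citet{leonard16} and \citet{samson22}.
We then count pairs of complementary intermediate points, an idea used by \citet{ov12}.
Together with the optimality conditions of the first stage, this bounds an $L^{4/3}$ norm of the intermediate densities.
The moment inequality follows by a good-$\lambda$ argument \citep{burkholder73}.

The upper bound in~\eqref{eq:intro:symm} adapts the biased-sign interpolation of \citet{ivv20}.
The matching example is a variant of the one in \citet{talagrand93}.

\subsection{Additional Related Work}
\citet{pisier86} proved a symmetrization inequality for functions on the cube with a factor $\ln n$, which \citet{talagrand93} showed to be necessary.
\citet{ivv20} removed this factor by using a mixture of biased signs.
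Versions with more general differences were studied by \citet{hn13} and \citet{iv20}.
This line of work, like Burkholder's martingale inequality, yields moment bounds with some constant depending on $p$; the point of~\eqref{eq:intro:main} is the Gaussian order.
Theorem~\ref{thm:symm} adds the characterization of all valid i.i.d.\ multipliers, with the exact constant.

In learning theory, \citet{mp18,mp19} prove empirical and uniform bounds for nonlinear statistics under conditions on second differences.
\citet{aps22} extend the moment bound in~\eqref{eq:blm} beyond product measures.
The reduction to the cube is standard, and was recently used for exchangeable pairs by \citet{bv26}.
For convexity of entropy along interpolations on graphs, see also \citet{grst14}.

\paragraph{Organization.}
Section~\ref{sec:concentration} states the concentration inequalities and proves the transport inequality behind them.
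Section~\ref{sec:uniform} treats classes of functions.
Appendix~\ref{app:concentration} contains the coupling lemma and the deduction of Theorem~\ref{thm:main}.
Appendix~\ref{app:applications} verifies the applications, and Appendix~\ref{app:other} proves the optimality statements.

\section{Preliminaries}\label{sec:prelim}
We allow slightly more generality than~\eqref{eq:V}.
From now on $J_k=f(S)-f_k$, where $f_k$ is any measurable function of $(S,S')$ that is unchanged when $X_k$ and $X_k'$ are swapped.
This includes functions of $S\delk$.
It also includes $f_k=\min\{f(S),f(S\repk)\}$, for which $J_k=(f(S)-f(S\repk))_+$.
As before $V=\sum_kJ_k^2$, and $C$ denotes a universal constant.

Let $\Omega=\{0,1\}^n$ carry the Hamming distance $d$ and the uniform measure $\mu$. We write $\mu[u]$ for the mean of $u$.
The point $x^k$ is $x$ with coordinate $k$ flipped, and $\bar x$ is $x$ with all coordinates flipped.
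A \emph{density} is a function $g\ge0$ with $\mu[g]=1$. For $u\ge0$, put $\Ent(u)=\mu[u\ln u]-\mu[u]\ln\mu[u]$.

We use two standard facts.
The change-of-measure inequality gives $\mu[gu]\le\Ent(g)+\ln\mu[e^u]$ for every density $g$.
With $D_ku(x)=u(x^k)-u(x)$, the log-Sobolev inequality of \citet{gross75} and the bound $4(\sqrt a-\sqrt b)^2\le(a-b)\ln(a/b)$ give, for $u>0$,
\begin{equation}\label{eq:lsi}
  4\Ent(u)\le2\sum_k\mu\br{(D_k\sqrt u)^2}\le\mathcal{I}(u):=\frac12\sum_k\mu[D_ku\,D_k\ln u]~.
\end{equation}

A function $F$ on $\Omega$ always comes with functions $F_1,\ldots,F_n$ such that $F_k$ does not depend on coordinate $k$.
We write $J_k^F=F-F_k$ and $V_F=\sum_k(J_k^F)^2$.
To pass to the cube, let $S_x$ take $X_k$ where $x_k=0$ and $X_k'$ where $x_k=1$.
Given $(S,S')$, put $F(x)=f(S_x)$ and $F_k(x)=f_k(S_x,S_{\bar x})$.
Since $(S_x,S_{\bar x})$ has the law of $(S,S')$, for every fixed $x$ we have
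\begin{equation}\label{eq:reduction}
  \big(F(x),F(\bar x),(J_k^F(x))_k\big)\stackrel{\mathrm{law}}{=}\big(f(S),f(S'),(J_k)_k\big)~.
\end{equation}

\section{Jackknife Concentration Inequalities}\label{sec:concentration}
\begin{theorem}\label{thm:main}
Let $f(S)$ be integrable, and let $M$ be any of its medians.
\begin{enumerate}
\item[(a)] For every $\lambda\in\R$, $\ \ln\E[e^{\lambda\Delta}]\le\frac12\ln\E[e^{36\lambda^2V}]$.
\item[(b)] For all $t,v>0$, $\ \P(|f(S)-M|\ge t)\le8e^{-t^2/(72v)}+8\E\br{(V/v)^4\,\ind{V>v}}$.
\item[(c)] For every $p\ge1$, $\ \|\Delta\|_p\le C\sqrt p\,\|\sqrt V\|_p$. For $p\ge10$ one may take $C=120$.
\end{enumerate}
\end{theorem}
The three parts are deduced in Appendix~\ref{app:concentration} from the following transport inequality.
For a density $g$, let $\sR(g)$ be the set of densities $\rho$ satisfying
\[
  \Ent(\rho)\le\Ent(g)\qquad\text{and}\qquad\mu[\rho^{4/3}]\le\|g\|_\infty^{1/3}~.
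\]
\begin{theorem}\label{thm:transport}
For every $F:\Omega\to\R$, every density $g$, and every $\eta\ge0$,
\[
  \big(\mu[gF]-\mu[F]\big)^2\le9\Ent(g+\eta)\sup_{\rho\in\sR(g)}\mu[(\rho+\eta)V_F]~.
\]
\end{theorem}
Parts (a) and (b) of Theorem~\ref{thm:main} use $\eta=0$. A positive $\eta$ is needed only for part (c).

\subsection{Proof of Theorem~\ref{thm:transport}}
Let $x,y\in\Omega$ and $s\in(0,1)$, and let $m_1,\ldots,m_n$ be independent Bernoulli$(s)$ variables.
The \emph{$s$-hybrids} of $(x,y)$ are the random points $Z,Z'$ given by
\[
  (Z_k,Z_k')=(y_k,x_k)\ \text{ if }m_k=1~,\qquad(Z_k,Z_k')=(x_k,y_k)\ \text{ if }m_k=0~.
\]
If the endpoints are random, $m$ is drawn independently of them.

\begin{lemma}\label{lem:interpolation}
With $\E_s$ denoting expectation over $m$,
\[
  F(y)-F(x)=\int_0^1\E_s\Bigg[\sum_{k:\,x_k\ne y_k}\frac{m_k-s}{s(1-s)}\,J_k^F(Z)\Bigg]\dd s~.
\]
\end{lemma}
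\begin{proof}
Differentiating the product weights in the polynomial $\E_s[F(Z)]$ gives this identity with $F$ in place of $J_k^F$.
Since $F_k(Z)$ is independent of the centered variable $m_k-s$, it can be subtracted from the $k$th term.
\end{proof}

Given a $1$-Lipschitz function $\varphi$ on $(\Omega,d)$, write $x\preceq y$ if $\varphi(x)-\varphi(y)=d(x,y)$.
The triangle inequality shows that
\begin{equation}\label{eq:between}
  x\preceq z\preceq y\quad\Longleftrightarrow\quad x\preceq y\ \text{ and }\ d(x,z)+d(z,y)=d(x,y)~.
\end{equation}
The next lemma is proved in Appendix~\ref{app:concentration}.

\begin{lemma}\label{lem:coupling}
Suppose that two densities $g,h$ have a coupling supported on $\{x\preceq y\}$.
Then they have such a coupling $(X,Y)$ with the following property.
For every $s\in(0,1)$, let $Z,Z'$ be its $s$-hybrids and let $\rho_s$ be the density of $Z$, so that $Z'$ has density $\rho_{1-s}$. Then
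\[
  \E\sqrt{\frac{\rho_s(Z)\,\rho_{1-s}(Z')}{g(X)\,h(Y)}}\le1~.
\]
\end{lemma}

Throughout the rest of the proof, let $v=\sup_{\rho\in\sR(g)}\mu[(\rho+\eta)V_F]$.

\paragraph{Regularization.}
Among all laws of pairs $(X,Y)\in\Omega^2$ for which $X$ has density $g$, minimize $\Ent(h+\eta)+2\E[d(X,Y)]$, where $h$ is the density of $Y$.
A minimizer exists by compactness. Comparison with $Y=X$ gives
\begin{equation}\label{eq:budget}
  \Ent(h+\eta)+2\E[d(X,Y)]\le\Ent(g+\eta)~.
\end{equation}
Put $\varphi=\frac12\ln(h+\eta)$.
If $(x,y)$ has positive probability, then moving a little of its mass to $(x,y')$ cannot decrease the objective. Hence
\begin{equation}\label{eq:optimality}
  \varphi(y)+d(x,y)\le\varphi(y')+d(x,y')\qquad\text{for all }y'\in\Omega~.
\end{equation}
In particular $h+\eta>0$ everywhere, since otherwise such a move would have derivative $-\infty$.

If $h(y)>0$, then~\eqref{eq:optimality} gives $\varphi(y)\le\varphi(y')+d(y,y')$ for all $y'$.
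The same holds if $h(y)=0$, because $y$ then minimizes $\varphi$.
So $\varphi$ is $1$-Lipschitz, and taking $y'=x$ in~\eqref{eq:optimality} shows that $X\preceq Y$ almost surely.
Replace $(X,Y)$ by the coupling of Lemma~\ref{lem:coupling}.
This preserves~\eqref{eq:budget}, because $\E[d(X,Y)]=\mu[g\varphi]-\mu[h\varphi]$ for every coupling supported on $\{x\preceq y\}$.

\paragraph{The intermediate densities.}
By~\eqref{eq:between} we have $Z'\preceq Y$, and therefore $h(Z')\ge h(Y)$. It follows that
\[
  \frac{\rho_s(Z)}{g(X)}\le AB~,\qquad\text{where}\quad
  A=\frac{\rho_s(Z)\rho_{1-s}(Z')}{g(X)h(Y)}~,\quad B=\frac{h(Z')}{\rho_{1-s}(Z')}~.
\]
Lemma~\ref{lem:coupling} gives $\E[A^{1/2}]\le1$. Also $\E[B]\le1$, because $Z'$ has density $\rho_{1-s}$.
By H\"older's inequality,
\begin{equation}\label{eq:congestion}
  \E\br{\pr{\rho_s(Z)/g(X)}^{1/3}}\le\E[A^{1/2}]^{2/3}\,\E[B]^{1/3}\le1~.
\end{equation}
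Thus $\mu[\rho_s^{4/3}]=\E[\rho_s(Z)^{1/3}]\le\|g\|_\infty^{1/3}$.
Jensen's inequality applied to~\eqref{eq:congestion} also gives
\[
  \Ent(\rho_s)=\E[\ln\rho_s(Z)]\le\E[\ln g(X)]=\Ent(g)~.
\]
Hence $\rho_s\in\sR(g)$ for every $s$. Letting $s\to1$ shows that $h\in\sR(g)$.

\paragraph{From $g$ to $h$.}
Average Lemma~\ref{lem:interpolation} over $(X,Y)$, and apply the Cauchy-Schwarz inequality to the sum and the expectation together:
\begin{equation}\label{eq:stage1}
  |\mu[gF]-\mu[hF]|\le\int_0^1\sqrt{\frac{\E[d(X,Y)]}{s(1-s)}}\,\sqrt{\mu[\rho_sV_F]}\dd s\le\pi\sqrt{v\,\E[d(X,Y)]}~.
\end{equation}

\paragraph{From $h$ to the uniform measure.}
Let $h_t$ solve $\partial_th_t=\sum_kD_kh_t$ with $h_0=h$, and put $u_t=h_t+\eta$.
Each $h_t$ is an average of translates of $h$, and $h_t\to1$ as $t\to\infty$.
Consequently $h_t\in\sR(g)$ by convexity, and the inequalities $u_t(x^k)\le e^2u_t(x)$ are inherited from $t=0$.

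For distinct $a,b>0$ with $r=|\ln(a/b)|\le2$,
\[
  (a-b)^2\pr{\frac1a+\frac1b}=\frac{2\sinh r}{r}\,(a-b)\ln\frac ab\le\sinh(2)\,(a-b)\ln\frac ab~.
\]
Summing over edges gives $\sum_k\mu[(D_ku_t)^2/u_t]\le\sinh(2)\,\mathcal{I}(u_t)$.
Since $\mu[F_kD_ku_t]=0$, the Cauchy-Schwarz inequality yields
\[
  |\partial_t\mu[u_tF]|=\Big|\sum_k\mu[J_k^F\,D_ku_t]\Big|\le\sqrt{\mu[u_tV_F]\,\sinh(2)\,\mathcal{I}(u_t)}\le\sqrt{v\sinh(2)\,\mathcal{I}(u_t)}~.
\]
Let $H(t)=\Ent(u_t)$. By~\eqref{eq:lsi} we have $-H'=\mathcal{I}(u_t)\ge4H$.
So $\sqrt{\mathcal{I}(u_t)}\le-H'/(2\sqrt H)$ when $H>0$, while $\mathcal{I}(u_t)=0$ when $H=0$.
Integration over $t$ gives
\begin{equation}\label{eq:stage2}
  |\mu[hF]-\mu[F]|\le\sqrt{v\sinh(2)\Ent(h+\eta)}~.
\end{equation}
Finally, add~\eqref{eq:stage1} and~\eqref{eq:stage2}, and use the Cauchy-Schwarz inequality with~\eqref{eq:budget}:
\[
  \big(\mu[gF]-\mu[F]\big)^2\le\pr{\pi^2/2+\sinh(2)}v\Ent(g+\eta)\le9v\Ent(g+\eta)~.
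\]
This proves Theorem~\ref{thm:transport}.\qed

\section{Uniform Bounds}\label{sec:uniform}
We now let $f$ and $f_k$ take values in $\R^N$, with one coordinate for each member of a class.
Let $\xi$ be integrable, centered and not almost surely zero, and define $I$ and $C_\xi$ by~\eqref{eq:intro:symm}.
The function $I$ is continuous and concave on $[0,1]$, and positive on $(0,1)$.
The multipliers $\xi_k$ are independent copies of $\xi$, independent of $(S,S')$.

\begin{theorem}\label{thm:symm}
Suppose that $f(S)$ and all $J_k$ are integrable. If $C_\xi<\infty$, then every convex $\Phi:\R^N\to\R$ satisfies
\begin{equation}\label{eq:symm}
  \E[\Phi(\Delta)]\le\E\br{\Phi\Big(C_\xi\sum_{k=1}^n\xi_kJ_k\Big)}~.
\end{equation}
Conversely, let $0\le c<C_\xi\le\infty$. Then there are $n$, $N$ and a statistic with differences of the form~\eqref{eq:V} for which~\eqref{eq:symm}, with $c$ in place of $C_\xi$, fails for $\Phi(u)=\max_iu_i$.
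\end{theorem}
For countable classes, \eqref{eq:intro:symm} follows by monotone convergence.

\begin{proof}
The converse is proved in Appendix~\ref{app:other}.
For~\eqref{eq:symm}, write $\xi_k=Q(U_k)$ with independent uniform variables $U_k$, and set $m_k^s=\ind{U_k>1-s}$.
Because $\xi$ is centered,
\[
  \E[\xi_k\mid m^s]=I(s)\,\frac{m_k^s-s}{s(1-s)}~.
\]
Condition on $(S,S')$ and apply Lemma~\ref{lem:interpolation} to each coordinate of $F(x)=f(S_x)$, with endpoints $(0,\ldots,0)$ and $(1,\ldots,1)$. This gives
\[
  f(S')-f(S)=\int_0^1\E_U\br{C_\xi\sum_k\xi_kJ_k^F(m^s)}\frac{\dd s}{C_\xi I(s)}~.
\]
The integral is taken with respect to a probability measure, so Jensen's inequality applies.
For fixed $U$ and $s$, the vector $(J_k^F(m^s))_k$ has the law of $(J_k)_k$ by~\eqref{eq:reduction}.
Hence $\E[\Phi(f(S')-f(S))]$ is at most the right side of~\eqref{eq:symm}. The exchange of integrals is justified because $\Phi$ has an affine minorant.
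Finally, Jensen's inequality conditionally on $S'$ gives $\E[\Phi(\Delta)]\le\E[\Phi(f(S')-f(S))]$.
\end{proof}

\begin{prop}\label{prop:student}
If $\Var(\xi)=1$, then $C_\xi\ge2\pi$.
Equality holds for the density $2/(\pi(1+t^2)^2)$, which is Student's law with three degrees of freedom scaled to unit variance.
\end{prop}

\appendix
\section{Proofs for jackknife concentration inequalities}\label{app:concentration}
\subsection{Proof of Lemma~\ref{lem:coupling}}
For $s>0$ define the matrix $K_s(x,y)=s^{d(x,y)}\ind{x\preceq y}$.
By~\eqref{eq:between} and the binomial theorem, $K_sK_t=K_{s+t}$.

\paragraph{Couplings of product form.}
Suppose first that $\P(X=x,Y=y)=a(x)K_1(x,y)b(y)$ for positive functions $a,b$. Put
\[
  a_s(z)=\sum_xa(x)K_s(x,z)~,\qquad b_s(z)=\sum_yK_s(z,y)b(y)~.
\]
The joint law of the endpoints and the $s$-hybrid is
\begin{equation}\label{eq:joint}
  \P(X=x,Z=z,Y=y)=a(x)K_s(x,z)K_{1-s}(z,y)b(y)~.
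\end{equation}
So the mass functions of $X$, $Y$, $Z$ and $Z'$ are $ab_1$, $a_1b$, $a_sb_{1-s}$ and $a_{1-s}b_s$, respectively.
The factors $2^n$ relating densities to mass functions cancel, and the ratio in the lemma equals $A_1A_2$, where
\[
  A_1=\frac{a_s(Z)\,a_{1-s}(Z')}{a(X)\,a_1(Y)}~,\qquad
  A_2=\frac{b_{1-s}(Z)\,b_s(Z')}{b_1(X)\,b(Y)}~.
\]
On the support of~\eqref{eq:joint}, the complementary hybrid $z'$ satisfies $x\preceq z'\preceq y$, and
\[
  K_s(x,z)=K_s(z',y)~,\qquad K_{1-s}(z,y)=K_{1-s}(x,z')~.
\]
Moreover, any three of $x,y,z,z'$ determine the fourth, since their sum is zero modulo $2$.
We may therefore index the sum defining $\E[A_1]$ by $(y,z,z')$, and then enlarge it to all such triples:
\[
  \E[A_1]\le\sum_y\frac{b(y)}{a_1(y)}\Big(\sum_za_s(z)K_{1-s}(z,y)\Big)\Big(\sum_{z'}a_{1-s}(z')K_s(z',y)\Big)=\sum_ya_1(y)b(y)=1~.
\]
In the same way, indexing by $(x,z,z')$ gives
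\[
  \E[A_2]\le\sum_x\frac{a(x)}{b_1(x)}\Big(\sum_zK_s(x,z)b_{1-s}(z)\Big)\Big(\sum_{z'}K_{1-s}(x,z')b_s(z')\Big)=\sum_xa(x)b_1(x)=1~.
\]
By the Cauchy-Schwarz inequality, $\E\sqrt{A_1A_2}\le1$.

\paragraph{General marginals.}
For $\alpha,\beta\in\R^\Omega$, let
\[
  \Psi(\alpha,\beta)=\ln\sum_{x\preceq y}e^{\alpha(x)+\beta(y)}-\mu[g\alpha]-\mu[h\beta]~.
\]
The assumed coupling shows that $\mu[g\alpha]+\mu[h\beta]\le\max_{x\preceq y}(\alpha(x)+\beta(y))$, so $\Psi\ge0$.
Hence, for each $\ve>0$, the function $\Psi+\ve(1+\|\alpha\|_2^2+\|\beta\|_2^2)^{1/2}$ has a minimizer, and there $\|\nabla\Psi\|_2\le\ve$.

Consider the law proportional to $e^{\alpha(x)}K_1(x,y)e^{\beta(y)}$.
The vector $\nabla\Psi$ consists of its marginals minus the prescribed marginals.
Along a subsequence $\ve\to0$, these laws therefore converge to a coupling of $g$ and $h$ supported on $\{x\preceq y\}$.
Each approximating law satisfies the required inequality with its own marginals and hybrid densities.
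The inequality bounds a finite sum of nonnegative terms, and every term of positive limiting probability converges.
So it holds in the limit, for every $s$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
In each part we first prove an inequality on $\Omega$. We then apply it to $F(x)=f(S_x)$ conditionally on $(S,S')$, and use~\eqref{eq:reduction}.

\paragraph{Part (a).}
Take $g=e^{\lambda F}/\mu[e^{\lambda F}]$ and $\eta=0$. Put $L=\Ent(g)$ and $\Lambda=\ln\mu[e^{9\lambda^2V_F}]$.
By change of measure, $9\lambda^2\mu[\rho V_F]\le L+\Lambda$ for every $\rho\in\sR(g)$.
Theorem~\ref{thm:transport} therefore gives
\[
  \ln\mu\br{e^{\lambda(F-\mu[F])}}=\lambda(\mu[gF]-\mu[F])-L\le\sqrt{L(L+\Lambda)}-L\le\frac\Lambda2~.
\]
Write $\bar F(x)=F(\bar x)$.
The Cauchy-Schwarz inequality, together with this bound at $2\lambda$ and $-2\lambda$, shows that
$\mu[e^{\lambda(F-\bar F)}]\le\mu[e^{36\lambda^2V_F}]^{1/2}$.
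Using Jensen's inequality twice,
\[
  \E[e^{\lambda\Delta}]\le\E\br{e^{\lambda(f(S)-f(S'))}}=\E\br{\mu[e^{\lambda(F-\bar F)}]}\le\E[e^{36\lambda^2V}]^{1/2}~.
\]

\paragraph{Part (b).}
Put $T(v)=\mu[(V_F/v)^4\,\ind{V_F>v}]$.
Let $g$ be the density of the uniform law on a set of measure $a>0$.
Every $\rho\in\sR(g)$ satisfies $\|\rho\|_{4/3}\le a^{-1/4}$, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
  \mu[\rho V_F]\le v\pr{1+(T(v)/a)^{1/4}}~.
\end{equation}
Apply Theorem~\ref{thm:transport} with $\eta=0$ and the set $\{F\ge\mu[F]+t\}$.
If $a>T(v)$, we obtain $t^2\le18v\ln(1/a)$. In all cases, therefore,
\[
  \mu(F\ge\mu[F]+t)\le e^{-t^2/(18v)}+T(v)~.
\]
The same bound holds for $-F$.
If $F-\bar F\ge t$, then $F\ge\mu[F]+t/2$ or $\bar F\le\mu[F]-t/2$. Hence
\[
  \P(f(S)-f(S')\ge t)\le2e^{-t^2/(72v)}+2\E\br{(V/v)^4\,\ind{V>v}}~.
\]
By independence, each of $\P(f(S)\ge M+t)$ and $\P(f(S)\le M-t)$ is at most twice the left side.

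\paragraph{Part (c) for $p\ge10$.}
Subtract a constant from $F$ and from every $F_k$ so that $0$ is a median of $F$.
We claim that for every $t>0$, with $v=t^2/(216p)$,
\begin{equation}\label{eq:goodlambda}
  \mu(F\ge3t)\le6^{-p}\mu(F>t)+T(v)~.
\end{equation}
Suppose that this fails. Let $a=\mu(F\ge3t)>0$, $g=\ind{F\ge3t}/a$ and $\eta=6^{-p}/a$.
For every $u\ge0$ we have $\Ent(u)\le\mu[u\ln(u/\eta)-u+\eta]$. Since $\eta\ln(1+g/\eta)\le g$, it follows that
\[
  \Ent(g+\eta)\le\mu[g\ln(1+g/\eta)]=\ln(1+6^p)\le2p~.
\]
Put $\psi(r)=\min\{(r-2t)_+,t\}$, $G=\psi(F)$ and $G_k=\psi(F_k)$.
Then $\mu[gG]=t$, $\mu[G]\le t/2$ and $V_G\le V_F$.
If $F\le t$ and $V_F\le v$, then $F_k\le2t$ for all $k$, and so $V_G=0$. Thus
\[
  \eta\,\mu[V_G]\le\frac{6^{-p}}{a}\,v\,\big(\mu(F>t)+T(v)\big)<v~,
\]
where the last step uses the failure of~\eqref{eq:goodlambda}.
For the same reason $T(v)<a$, so~\eqref{eq:holder} gives $\mu[\rho V_G]\le2v$ for all $\rho\in\sR(g)$.
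Theorem~\ref{thm:transport} applied to $G$ now yields
\[
  t^2/4<9\cdot2p\cdot3v=t^2/4~,
\]
a contradiction. This proves~\eqref{eq:goodlambda}.

Write $W=\sqrt{216pV_F}$, so that $T(v)=\mu[(W/t)^8\,\ind{t<W}]$.
Integrating~\eqref{eq:goodlambda} against $pt^{p-1}\dd t$ gives
\[
  (3^{-p}-6^{-p})\,\mu[F_+^p]\le\frac p{p-8}\,\mu[W^p]~.
\]
Adding the same bound for $-F$, we get
\[
  \mu[|F|^p]\le11\cdot3^p\mu[W^p]\le(57\sqrt p)^p\mu[V_F^{p/2}]~.
\]
Therefore $\mu[|F-\bar F|^p]\le(114\sqrt p)^p\mu[V_F^{p/2}]$, an inequality that does not depend on the subtracted constant.
Take expectations and use $\E[|\Delta|^p]\le\E[|f(S)-f(S')|^p]$.

\paragraph{Part (c) for $1\le p\le10$.}
We may assume that $\|\sqrt V\|_p<\infty$.
Let $\xi$ be symmetric with $\P(|\xi|>t)=t^{-11}$ for $t\ge1$.
Then $\|\xi\|_{10}<\infty$. Also $I(s)=I(1-s)\ge s(2s)^{-1/11}$ for $s\le1/2$, so $C_\xi<\infty$.
For fixed $c\in\R^n$, the inequalities of Khintchine and Minkowski give
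\[
  \Big\|\sum_k\xi_kc_k\Big\|_p\le3\,\Big\|\Big(\sum_k\xi_k^2c_k^2\Big)^{1/2}\Big\|_{10}\le3\|\xi\|_{10}\|c\|_2~.
\]
Apply Theorem~\ref{thm:symm}, whose proof relies only on Lemma~\ref{lem:interpolation}, with $\Phi(u)=|u|^p$.
Conditioning on $(S,S')$ gives $\|\Delta\|_p\le3C_\xi\|\xi\|_{10}\|\sqrt V\|_p$.\qed

\section{Proofs for applications}\label{app:applications}
\subsection{Lower Tails}
Inequality~\eqref{eq:intro:bounded} follows from Theorem~\ref{thm:main}(a) and Chernoff's bound.

For~\eqref{eq:selfbounding} we may assume that $f_k\ge0$, since taking its positive part can only reduce $|J_k|$.
Let $\tilde V$ be the jackknife variance formed from $\min\{f,M\}$ and $\min\{f_k,M\}$.
If $f\le M$, then $\tilde V\le V\le aM+b$.
If $f>M$, the $k$th difference is $(M-f_k)_+\le(M/f)|J_k|$, so $\tilde V\le(M/f)^2(af+b)\le aM+b$.
As $M$ is a median of $\min\{f(S),M\}$, Theorem~\ref{thm:main}(b) with $v=aM+b$ gives the claim.

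For separately convex $f$, let $f_k$ be the minimum of $f$ over its $k$th coordinate.
Convexity gives $0\le J_k\le|\partial_kf(S)|$, so $V\le1$.

\subsection{Weighted Importance Sampling and PAC-Bayesian Bounds}
Since $\hat v=\tilde W_kR_k+(1-\tilde W_k)\hat v\delk$, we have $J_k=\tilde W_k(R_k-\hat v\delk)$.
This is the remove-one identity used by \citet{ks19}.
It gives $V\le1/\ESS\le1$.
Theorem~\ref{thm:main}(c), and Theorem~\ref{thm:main}(b) with $v=1/m$, now yield~\eqref{eq:wis}.
Theorem~\ref{thm:symm} for the supremum norm and Proposition~\ref{prop:student} yield~\eqref{eq:wis:uniform}.

For~\eqref{eq:pacbayes}, put $\Lambda_\theta=\frac12\ln\E[e^{36\lambda^2V_\theta}]$.
By Theorem~\ref{thm:main}(a), the variable $\int e^{\lambda\Delta_\theta-\Lambda_\theta}\,p^0(\mathrm{d}\theta)$ has mean at most one.
It is therefore at most $1/\delta$ with probability at least $1-\delta$.
On this event, change measure from $p^0$ to $q$.

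\section{Other Proofs}\label{app:other}
\paragraph{Proof of the converse in Theorem~\ref{thm:symm}.}
Fix $\ve>0$ and let $G(u)=\int_0^u(I(s)+\ve)^{-1}\dd s$.
Let the $X_k$ be uniform on $\{1,\ldots,n\}$.
For $\theta\in\{1,\ldots,n\}^n$, put $A_\theta=\{k:X_k=\theta_k\}$ and
\[
  f_\theta(S)=G(|A_\theta|/n)~,\qquad f_{\theta,k}(S\delk)=G(|A_\theta\setminus\{k\}|/n)~.
\]
We have $\E[|A_\theta|]=1$ and $G(u)\le u/\ve$. Choosing $\theta=S$ therefore gives
\[
  \max_\theta\Delta_\theta\ge G(1)-\frac1{n\ve}~.
\]

If $A_\theta$ is empty, then all $J_{\theta,k}$ vanish.
If $|A_\theta|=j\ge1$, then $J_{\theta,k}=(c_j/n)\ind{k\in A_\theta}$, where $c_j\le1/\ve$ is the average of $(I+\ve)^{-1}$ over $[(j-1)/n,j/n]$.
For large $n$, the oscillation of $I$ on each such interval is at most $\ve$, so $c_jI(j/n)\le1$.

Let $Q_n$ be the empirical quantile function of $\xi_1,\ldots,\xi_n$, and put $\omega_n=\int_0^1|Q_n-Q|$.
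Integrability of $\xi$ implies $\E[\omega_n]\to0$.
Every set $A$ of size $j$ satisfies
\[
  \frac1n\sum_{k\in A}\xi_k\le\int_{1-j/n}^1Q_n(u)\dd u\le I(j/n)+\omega_n~.
\]
Hence $\max_\theta\sum_k\xi_kJ_{\theta,k}\le1+\omega_n/\ve$.
A constant $c$ that is valid for all $n$ must therefore satisfy $c\ge G(1)$.
As $\ve\downarrow0$, $G(1)$ increases to $C_\xi$.\qed

\paragraph{Proof of Proposition~\ref{prop:student}.}
Let $\xi_*$ have density $w(t)=2/(\pi(1+t^2)^2)$. It is centered and has unit variance.
Couple $\xi$ and $\xi_*$ by evaluating their quantile functions at the same uniform variable, and put
\[
  r(t)=\E[\xi\,\ind{\xi_*>t}]=I(\P(\xi_*>t))~,\qquad
  r_*(t)=\E[\xi_*\,\ind{\xi_*>t}]=\frac1{\pi(1+t^2)}~.
\]
Since $w=2\pi r_*^2$, the substitution $s=\P(\xi_*>t)$ gives $C_\xi=2\pi\int_\R r_*^2/r$.
Moreover $\int_\R r_*=1$ and, because $\xi$ is centered,
\[
  \int_\R r=\E\br{\xi\int_\R\big(\ind{\xi_*>t}-\ind{t<0}\big)\dd t}=\E[\xi\xi_*]\le1~.
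\]
By the Cauchy-Schwarz inequality, $\int r_*^2/r\ge(\int r_*)^2/\int r\ge1$.
Equality holds when $\xi=\xi_*$.\qed

\end{document}
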